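# The Last-Query Paradox in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods commonly estimate a gradient in $\mathbb R^d$ from finite differences along $q\le d$ Gaussian directions. Lin, Song and Xu (2025) asked how $q$ should be chosen under a fixed query budget. They compared upper bounds for two aggregation rules in the limit of a vanishing smoothing radius, which leaves open how much *any* rule can gain from larger blocks.

We answer this question for smooth stochastic non-convex problems, for every $q\le d$ and up to logarithmic factors. With $N=L\Delta/\epsilon^2$ and $\nu=\sigma/\epsilon$, the minimax number of queries needed to find an $\epsilon$-stationary point is
$$\widetilde\Theta\Big(N\min\big\{d\nu^2,\ (d-q)\nu^2+\sqrt{d-q+1}\;d^2\nu\big\}\Big).$$
At high accuracy the cost therefore scales as $(d-q)\epsilon^{-4}$ for $q<d$, and the last direction lowers the exponent to $\epsilon^{-3}$. The gain disappears in the vanishing-radius limit. It comes from nearly singular blocks, the same ones that make the projection estimator's expected error infinite.

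## 1. Introduction

ZO optimization minimizes a function using only its values. Its basic operation is a finite difference along a random direction (Nesterov & Spokoiny, 2017). One direction gives a noisy gradient estimate. A block of directions gives a better one, but leaves fewer iterations within the budget.

Lin et al. (2025) call this trade-off the *multi-query paradox*. They analyze simple averaging (ZO-Avg) and projection onto the sampled subspace (ZO-Align). Their bounds favor $q=1$ for ZO-Avg. For ZO-Align they favor $q=d$ in the strongly convex and stochastic convex cases, and are indifferent to $q$ in the deterministic convex and non-convex cases. The analysis sends the smoothing radius $\mu$ to zero and contains no lower bounds.

Two questions remain. (1) Does a block contain useful information that the limit $\mu\to0$ discards? (2) What is the best possible query complexity for each $q$, over all aggregation rules and updates? We study the stochastic non-convex setting. Without noise, the non-convex rate of Lin et al. is already known to be optimal in high dimension (Xia & Yuan, 2026).

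First, we use the projection estimator to predict each query from the others and keep the *residuals*. When $q$ is close to $d$, this removes most of the sample's gradient noise and retains information about curvature. Second, we turn the residuals into a multiscale algorithm and prove that no algorithm does better.

Our contributions are the following.

- We construct two unbiased residual estimators that cancel gradient noise within a single Gaussian block.
- We give an algorithm that beats the classical $O(d\epsilon^{-4})$ rate with such blocks. It attains $\widetilde O(d^2\epsilon^{-3})$ at $q=d$.
- We prove a matching lower bound for every $q\le d$, against randomized algorithms that choose base points, radii and block sizes adaptively.
- We show that single queries are optimal, up to logarithms, if $q\le d/2$, if $\sigma/\epsilon\le d$, or if only the limit $\mu\to0$ is used.

## 2. Related Work

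**ZO gradient estimation.** Ghadimi & Lan (2013) obtain $O(d\epsilon^{-4})$ queries with one Gaussian direction per sample. To our knowledge, this was the best rate known for Gaussian blocks of size $q\le d$ in our setting. Berahas et al. (2022) compare smoothing with interpolation, whose error depends on the conditioning of the directions. Balasubramanian & Ghadimi (2022) estimate Hessians by Stein's identity. We combine that identity with the standard idea of leave-one-out control variates.

**Query-efficient ZO optimizers.** Recursive variance reduction (Nguyen et al., 2017) gives $O(d\epsilon^{-3})$ evaluations when a sample can be probed along the *same* direction at *two* base points (Fang et al., 2018). A Gaussian block offers no such pairs. Our algorithm borrows the normalized steps of Fang et al., the Hessian-vector updates of Arjevani et al. (2020), and the telescoping of multilevel Monte Carlo (Giles, 2008).

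**Lower bounds.** Chain constructions give the first-order bounds of Carmon et al. (2020) and Arjevani et al. (2023). The closest ZO results are $\Omega(d\epsilon^{-4})$ bounds on a ball (Zhang et al., 2026) and on $\mathbb R^d$ (Xia & Yuan, 2026). Both simulate the oracle with later stages suppressed, and Xia and Yuan separate the chain from a workspace holding the directions to be estimated. We use both ideas. Their classes impose $L$-smoothness only on the mean objective, so their bounds do not apply to the smooth samples considered here and by Lin et al.

These works fix an estimator or let the algorithm place every evaluation. We keep the Gaussian blocks of Lin et al. and optimize over everything else.

## 3. ZO Estimators: From Gradients to Residuals

### 3.1 Preliminaries and the Finite-Radius Oracle

Let $f(x)=\mathbb E_\xi F(x,\xi)$ on $\mathbb R^d$. We assume that every $F(\cdot,\xi)$ is $L$-smooth, and that
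$$f(0)-\inf f\le\Delta,\qquad \mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x.$$

To request a *block*, the algorithm chooses a point $x$, a radius $\mu$ and a size $q$, and pays $q$ queries. The oracle draws a fresh $\xi$ and independent $u_1,\dots,u_q\sim\mathcal N(0,I)$. It returns $U=[u_1,\dots,u_q]$ and the numbers $D_i/\mu$, where
$$D_i=F(x+\mu u_i,\xi)-F(x,\xi).$$
We also allow $\mu=0$, which returns $U^\top\nabla F(x,\xi)$.

Put $N=L\Delta/\epsilon^2$, $\nu=\sigma/\epsilon$ and $k=d-q$. Throughout, for a sufficiently large absolute constant $C_0$, we assume
$$\nu\ge1,\qquad N\ge C_0\nu,\qquad d\ge C_0\log^2N.$$
After rescaling we take $L=\epsilon=1$, so that $\Delta=N$ and $\sigma=\nu$.

The letters $c,C$ denote positive absolute constants. With $\Lambda=\log(dN)$, we write $A\lesssim B$ for $A\le C\Lambda^CB$, and $A\approx B$ if also $B\lesssim A$. Finally,
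$$S_\mu f(x)=\mathbb Ef(x+\mu u),\qquad s(x)=\nu+\|\nabla f(x)\|.$$
In the rest of this section, $3d/4\le q\le d$ and $\mu>0$.

### 3.2 Smoothing-Gap Estimator (ZO-Gap)

Let $U_{-i}$ omit column $i$, and let $\Pi_i$ project onto the orthogonal complement of its range. Write $\beta_i=(\beta_{ij})_{j\ne i}=U_{-i}^+u_i$, where $+$ denotes the pseudoinverse. Then $\sum_{j\ne i}\beta_{ij}D_j$ is ZO-Align's prediction of $D_i$ from the other queries.

Take $t=1$ if $k\ge1$, and any $t\in[1/\nu,1]$ if $k=0$. For a large absolute constant $C_1$, define
$$A_i=\Big\{\|U_{-i}^+\|_F^2\le C_1d\log d,\quad \|\Pi_iu_i\|^2\le \tfrac{2t^2(k+1)}d\|u_i\|^2\Big\},\qquad \pi=\mathbb P(A_i).$$
The estimator averages the selected residuals:
$$Y(x)=\frac1{q\pi}\sum_{i=1}^q\mathbf 1_{A_i}\Big(D_i-\sum_{j\ne i}\beta_{ij}D_j\Big).$$

### 3.3 Curvature Estimator (ZO-Curv)

For each $i$, fix $q-10$ indices other than $i$. Let $\ell_i$ be the affine function of least slope that interpolates $(u_j,D_j)$ on these indices. For a unit vector $v$, define
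$$Z(x,v)=\frac1{q\mu^2}\sum_{i=1}^q\big(D_i-\ell_i(u_i)\big)\big(\langle u_i,v\rangle u_i-v\big).$$

### 3.4 Accuracy Analysis

**Proposition 3.1.** *ZO-Gap satisfies*
$$\mathbb EY(x)=S_\mu f(x)-f(x),\qquad \mathbb EY(x)^2\lesssim\frac{t(k+1)\mu^2s(x)^2}{d^2}+\frac{\mu^4d^2}t.$$

*Proof.* See Appendix B.1.

**Proposition 3.2.** *If $\mu\le\nu d^{-3/2}$, ZO-Curv satisfies*
$$\mathbb EZ(x,v)=\nabla^2S_\mu f(x)\,v,\qquad \mathbb E\|Z(x,v)\|^2\lesssim\frac{(k+1)s(x)^2}{d\mu^2}.$$

*Proof.* See Appendix B.2.

Compared with plain averaging, both estimators reduce the gradient-noise term by a factor of order $(k+1)/d$. This is the relative mean squared error that Lin et al. computed for ZO-Align, here with one query left out.

## 4. Query Allocation Law

### 4.1 Query Allocation Problem

An algorithm may randomize, keep unlimited memory and choose each block from all previous answers. Let $K^*(q)$ be the least total budget with which some algorithm, using blocks of size at most $q$, outputs a point with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance. Let $K_0^*(q)$ be the same quantity when only $\mu=0$ is allowed.

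### 4.2 Optimal Query Allocation

**Theorem 4.1 (Upper bound).** *For $1\le q\le d$,*
$$K^*(q)\lesssim N\min\big\{d\nu^2,\ (d-q)\nu^2+\sqrt{d-q+1}\;d^2\nu\big\}.$$

*Proof.* See Appendix B.3.

The algorithm writes a slightly smoothed $f$ as one coarse smoothing plus differences between consecutive smoothings. ZO-Gap estimates the gradients of these differences, and ZO-Curv carries estimates from one iterate to the next. The expensive estimate of the coarse gradient is then needed only occasionally.

**Theorem 4.2 (Lower bound).** *For $1\le q\le d$,*
$$K^*(q)\gtrsim N\min\big\{d\nu^2,\ (d-q)\nu^2+\sqrt{d-q+1}\;d^2\nu\big\}.$$

*Proof.* See Appendices B.4 and B.5.

The same construction shows that a positive radius is necessary for any gain.

**Theorem 4.3 (Vanishing radius).** *For $1\le q\le d$, we have $K_0^*(q)\approx dN\nu^2$.*

*Proof.* See Appendices B.3 and B.5.

### 4.3 The Last-Query Paradox

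When $\sigma/\epsilon\ge d^2$, the theorems give the following complexities in the original units, up to logarithms.

| Block size | $\mu=0$ only | $\mu>0$ allowed |
|---|---|---|
| $q\le d-1$ | $d\,L\Delta\sigma^2/\epsilon^4$ | $(d-q)\,L\Delta\sigma^2/\epsilon^4$ |
| $q=d$ | $d\,L\Delta\sigma^2/\epsilon^4$ | $d^2L\Delta\sigma/\epsilon^3$ |

The threshold has a geometric explanation. At $q=d$, a direction falls within distance $t$ of the span of the others with probability of order $t$. Its residual then has gradient-noise variance proportional to $t^2$, so waiting for such events gains a factor $t$. At $q=d-1$ the probability is of order $t^2$, and the gain cancels.

These same events break ZO-Align. Take $f(x)=\|x\|^2/2$ without noise, $x=0$, $q=d$ and any $\mu>0$. Let $n$ be a unit normal to $u_2,\dots,u_d$, and let $g$ be the ZO-Align estimate from those directions. The full estimate has component
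$$\frac{\mu\|u_1\|^2/2-\langle g,u_1\rangle}{\langle n,u_1\rangle}$$
along $n$. The numerator is nonzero almost everywhere on $\{\langle n,u_1\rangle=0\}$, so this component is not integrable. Thus the best block size is one at which ZO-Align has infinite expected error.

## 5. High-Dimensional Regime

Lin et al. observe that their two estimators nearly coincide, up to scaling, when $q\ll d$. Theorems 4.1 and 4.2 show that no other method has a worst-case advantage there, beyond logarithmic factors.

**Corollary 5.1.** *If $q\le d/2$ or $\sigma/\epsilon\le d$, then $K^*(q)\approx K^*(1)\approx dN\nu^2$.*

More precisely, larger blocks help only when $d-q+1$ is small compared with both $d$ and $(\nu/d)^2$.

## 6. Conclusions

We determined the value of every Gaussian block size $q\le d$ in smooth stochastic non-convex optimization. Larger blocks give essentially nothing in the vanishing-radius model, but a positive radius allows a polynomial gain near $q=d$.

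The results concern directions drawn by the oracle, as in Lin et al. Algorithms that choose their own evaluation points can do better. We have not optimized logarithmic factors, treated $q>d$, or tested the algorithm numerically.

# Appendix

## A. Auxiliary Results

### A.1 Gaussian Estimates

Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. We use three standard facts.

**(F1)** For a $C^1$ map $\Phi$ into a Euclidean space, a standard Gaussian $u$ and $p\ge2$, we have (Pisier, 1986)
$$\|\Phi(u)-\mathbb E\Phi\|_p\le C\sqrt p\,\big\|\|D\Phi(u)\|_F\big\|_p .$$

**(F2)** Suppose $X,X'\ge0$ satisfy $\mathbb EX\le a$, $\mathbb EX^2\le(dN)^Ca^2$, and $\|X'\|_p\lesssim p^Cb$ for all $p\ge2$. Then $\mathbb E[XX']\lesssim ab$. This is Hölder's inequality with $p=\Lambda$, since $\|X\|_{p/(p-1)}\le\|X\|_1^{1-2/p}\|X\|_2^{2/p}\le Ca$.

**(F3)** For a matrix $V$ of full column rank, $\|V^+\|_F^2=\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from column $i$ to the span of the others. For a $d\times j$ standard Gaussian matrix, $\delta_i^2\sim\chi^2_{d-j+1}$.

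The next lemma controls interpolation when the responses depend on the features. Both the upper and the lower bound use it.

**Lemma A.1.** *Let $(\phi_i,\rho_i)_{i\le q}$ be i.i.d. pairs of vectors with $\mathbb E\|\rho_1\|^2<\infty$, and let $\gamma>0$. Let $M$ be the inverse of the matrix $(\langle\phi_i,\phi_j\rangle)_{ij}+\gamma I$. Let $\delta$ be the distance from $\phi_1$ to $\operatorname{span}(\phi_2,\dots,\phi_q)$. Then*
$$\mathbb E\sum_{i,j}M_{ij}\langle\rho_i,\rho_j\rangle\le q\,\mathbb E\frac{\|\rho_1\|^2}{\gamma+\delta^2}.$$

*Proof.* The Schur complement formula gives $M_{11}\le(\gamma+\delta^2)^{-1}$. It remains to show that the off-diagonal terms have nonpositive mean.

Condition on $\phi_3,\dots,\phi_q$. The leading $2\times2$ block of $M$ is the inverse of $(\phi_i^\top T\phi_j)_{i,j\le2}+\gamma I$, for a fixed matrix $T\succeq0$. Put $\alpha_i=(\gamma+\phi_i^\top T\phi_i)^{1/2}$ and $v_i=T^{1/2}\phi_i/\alpha_i$. Then $\|v_i\|<1$ and
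$$M_{12}=-\frac1{\alpha_1\alpha_2}\sum_{l\text{ odd}}\langle v_1,v_2\rangle^l.$$
The partial sums are bounded by $|M_{12}|\le1/\gamma$. Hence, conditionally,
$$\mathbb E\,M_{12}\langle\rho_1,\rho_2\rangle=-\sum_{l\text{ odd}}\big\|\mathbb E[v_1^{\otimes l}\otimes\rho_1/\alpha_1]\big\|^2\le0.\qquad\square$$

For linearly independent features, monotone convergence extends the lemma to $\gamma=0$.

### A.2 The Hard Objective

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\psi'|\le2$. Put $\varphi(t)=t\psi(|t|/6)$ and $R=24\sqrt{k+1}$.

For a unit vector $\theta$, called a *key*, define a hint and three *gates*:
$$\Phi_\theta(y)=12+\psi(\|y\|/R)\,\varphi(\langle\theta,y\rangle),\qquad \chi_i(y;\theta)=\psi(2^{i+1}\|y-\theta\|),\quad i=1,2,3.$$
Then $0\le\Phi_\theta\le24$ and $\|\nabla\Phi_\theta\|\le5$. The gates vanish outside the closed ball $\|y-\theta\|\le1/2$, and $\chi_{i+1}>0$ implies $\chi_i=1$.

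Whenever $\chi_3<1$, some unit vector $v$ satisfies
$$\partial_v\big(\|y\|^2/2-\Phi_\theta\big)\le-1/16,\qquad \partial_v\chi_i\ge0\quad(i=1,2,3).\tag{1}$$
Indeed, for $\|y\|\le6$ the gradient is $y-\theta$, and we move toward $\theta$. For $\|y\|>6$ we move toward $0$.

We now define a background $b$, a reward $P$ and a completion flag $Q$ recursively. At level $0$, on $y\in\mathbb R^{m_0}$ and with a *leaf key* $\theta$, set
$$b=\|y\|^2/2,\qquad P=\Phi_\theta(y),\qquad Q=\chi_3(y;\theta),\qquad M_0=24.$$

At level $\ell\ge1$, put $r=(3/2)^\ell$. Take two copies $(P^\pm,Q^\pm)$ of level $\ell-1$, on the *same* variables but with separate keys. Add variables $w,w'\in\mathbb R^m$ with keys $a,a'$, and add $(\|w\|^2+\|w'\|^2)/(2r)$ to $b$. Writing $\chi_i=\chi_i(w/r;a)$ and $A=1-(1-Q^-)(1-\chi_1)$, set
$$P=(1-\chi_2)P^-+\chi_2M_{\ell-1}+\chi_3P^++rA\,\Phi_a(w/r)+r\chi_3Q^+\Phi_{a'}(w'/r),$$
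$$Q=\chi_3(w'/r;a'),\qquad M_\ell=2M_{\ell-1}+48r.$$

Order the keys as follows: those of the first copy, then $a$, then those of the second copy, then $a'$. Level $n\ge1$ has $2^n$ leaf keys and fewer than $3\cdot2^n$ keys in total. Every leaf key is followed by a non-leaf key. A point *hits* a key if its corresponding variable ($y$, $w/r$ or $w'/r$) lies within distance $1/2$ of that key.

**Lemma A.2.** *At level $n$, the function $f=b-P$ has the following properties.*

1. *We have $f(0)-\inf f\le168\cdot2^n$ and $\|\nabla^2f\|\le C$.*
2. *We have $\|\nabla f(x)\|\ge1/16$ unless $x$ hits the last key.*
3. *Setting the gates of a key and of all later keys to zero removes all dependence on the later keys. For the $j$th leaf key $\theta$, the resulting function has the form*
$$f^{[j]}=f_{<j}-W\,\psi(\|y\|/R)\,\varphi(\langle\theta,y\rangle).$$
*Here $f_{<j}$ and $W$ involve only earlier keys. The factor $W\in[0,1]$ does not depend on $y$, and $\|\nabla W\|,\|\nabla^2W\|\le C$.*

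*Proof.* (1) By induction, $0\le P\le M_\ell\le168\cdot2^\ell$. Let $g_\ell$ and $h_\ell$ bound the gradient and Hessian of $P$ at level $\ell$. The gates and $Q^\pm$ have first and second derivatives of order $1/r$ and $1/r^2$, and $1-\chi_2+\chi_3\le1$. Hence
$$g_\ell\le g_{\ell-1}+C(4/3)^\ell,\qquad h_\ell\le h_{\ell-1}+Cg_{\ell-1}/r+C(8/9)^\ell.$$
Thus $g_\ell\le C(4/3)^\ell$ and $h_\ell\le C$.

(2) We show inductively that wherever $Q<1$, some unit vector $v$ has $\partial_v(b-P)\le-1/16$ and $\partial_vQ\ge0$. Level $0$ is (1). At higher levels there are four cases.

- If $A<1$, then $Q^-<1$ and $\chi_2=\chi_3=0$. Use the direction supplied by the first copy.
- If $A=1$ and $\chi_3<1$, move $w$ as in (1). The gates do not decrease, and $P$ is nondecreasing in each gate.
- If $\chi_3=1$ and $Q^+<1$, use the direction supplied by the second copy.
- If $\chi_3=Q^+=1$, move $w'$ as in (1).

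In the first and third cases we also use that $P$ is nondecreasing in $Q^\pm$. Only the fourth move affects $Q$, and it does not decrease it.

(3) Induct on the level. If the key belongs to the first copy, then $Q^-$ and all $\chi_i$ become zero, and only the truncated $P^-$ remains. If the key is $a$, what remains is $P^-+rQ^-\Phi_a$. If it belongs to the second copy, then $Q^+$ becomes zero and the truncated $P^+$ is multiplied by $\chi_3$. For $a'$ there is no later key.

So $W$ is a product of at most one gate per level. Its derivative bounds follow from $\sum_\ell(2/3)^\ell<\infty$. $\square$

## B. Proofs

In B.1 and B.2 we condition on $\xi$ and put $g=\nabla F(x,\xi)$, so that $\mathbb E_\xi\|g\|^2\le s(x)^2$. Smoothness and (F1) give
$$D_i=\mu\langle g,u_i\rangle+\kappa+r(u_i),\qquad |\kappa|\le\mu^2d/2,\quad \mathbb Er=0,\quad \|r\|_p\le Cp\mu^2\sqrt d.\tag{2}$$

### B.1 Proof of Proposition 3.1

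**Selection probability.** By (F3), $\|U_{-i}^+\|_F^2$ is a sum of fewer than $d$ reciprocals of $\chi^2_{k+2}$ variables. With probability at least $3/4$, none of these reciprocals exceeds $2d$. Truncated at $2d$, each has mean $O(\log d)$. Markov's inequality shows that the first condition in $A_i$ has probability at least $1/2$.

Given $U_{-i}$, the second condition has probability at least $1/2$ when $t=1$, again by Markov's inequality. When $k=0$ it has probability at least $t/2$, because a coordinate of a uniform unit vector has a symmetric unimodal density. Hence $\pi\ge t/4$.

**Mean.** The event $A_i$ is invariant under joint rotations and under scaling of $u_i$, so it is independent of $u_i$. Therefore $\mathbb E[\mathbf 1_{A_i}D_i]=\pi(S_\mu F-F)(x)$.

Multiplying the columns by signs $\varepsilon_i$ preserves all $A_i$ and $\Pi_i$, and multiplies $\beta_{ij}$ by $\varepsilon_i\varepsilon_j$. Flipping $u_i$ alone gives $\mathbb E[\mathbf 1_{A_i}\beta_{ij}D_j]=0$. This proves the formula for the mean.

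**Linear part.** The first term of (2) contributes $\frac\mu{q\pi}\sum_i\mathbf 1_{A_i}\langle g,\Pi_iu_i\rangle$. Its summands are orthogonal by sign symmetry. Given $A_i$, the vector $\Pi_iu_i$ is isotropic with mean squared norm at most $2t^2(k+1)$. The second moment is thus at most
$$\frac{2\mu^2\|g\|^2t^2(k+1)}{q\pi d}\le \frac{C\mu^2\|g\|^2t(k+1)}{d^2}.$$

**Nonlinear part.** Write $Y=\sum_ja_jD_j$, where
$$a_j=\frac1{q\pi}\Big(\mathbf 1_{A_j}-\sum_{i\ne j}\mathbf 1_{A_i}\beta_{ij}\Big).$$
Given $U_{-i}$ and $A_i$, the projection of $u_i$ onto the range of $U_{-i}$ is isotropic there, with mean squared norm at most $d$. Hence $\mathbb E[\mathbf 1_{A_i}\|\beta_i\|^2]\lesssim\pi d$.

By sign symmetry, the terms $\mathbf 1_{A_i}\beta_{ij}$ belonging to different unordered pairs $\{i,j\}$ are orthogonal. Also $\mathbb E(\sum_j\mathbf 1_{A_j})^2\le q^2\pi$. It follows that
$$\mathbb E\|a\|^2\lesssim1/t,\qquad \mathbb E\Big(\sum_ja_j\Big)^2\lesssim1/t.$$
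The constant $\kappa$ therefore contributes $\lesssim\mu^4d^2/t$.

The remaining term has square at most $\|a\|^2\sum_jr(u_j)^2$. Since $\|a\|\le d^C\nu(1+\max_i\|u_i\|)$, fact (F2) and (2) bound its mean by $\lesssim\mu^4d^2/t$. Averaging over $\xi$ completes the proof. $\square$

### B.2 Proof of Proposition 3.2

The polynomial $\langle u,v\rangle u-v$ is orthogonal to affine functions of $u$, and $\ell_i$ is independent of $u_i$. Gaussian integration by parts gives the mean.

Put $e_i=D_i-\ell_i(u_i)$, and let $\bar u$ be the mean of the $q-10$ fitting directions. The fit is linear in the data, so we treat the terms of (2) separately. The constant leaves no residual.

The linear term leaves $\mu\langle\Pi g,u_i-\bar u\rangle$, where $\Pi$ projects orthogonally to the differences of the fitting directions. This is a uniformly random projection of rank $k+11$, independent of $u_i$ and $\bar u$. The second moment is at most $C\mu^2\|g\|^2(k+1)/d$.

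The term $r$ leaves $r(u_i)-\bar r-\langle h,u_i-\bar u\rangle$, where $\bar r$ is its mean over the fitting directions and $h$ is its fitted slope. The norm of $h$ is at most that of the minimum-norm *linear* interpolant of $r$. Lemma A.1 and Cauchy–Schwarz give
$$\mathbb E\|h\|^2\le q\,\|r\|_4^2\,\big\|1/\chi^2_{k+11}\big\|_2\le C\mu^4d^2.$$
Moreover $\mathbb E\|h\|^4\le d^C\mu^8$ by (F3), since $1/\chi^2_{k+11}$ has a bounded fourth moment. As $\|\bar u\|_p\le C\sqrt p$, fact (F2) controls $\langle h,\bar u\rangle$. Altogether,
$$\mathbb Ee_i^2\lesssim\mu^2\|g\|^2(k+1)/d+\mu^4d^2.$$

We also need a fourth moment. The same estimates bound $\mathbb Ee_i^4$ by $d^C$ times the square of this right-hand side.

The matrix with columns $\langle u_i,v\rangle u_i-v$ has operator norm at most $\|U\|\max_i|\langle u_i,v\rangle|+\sqrt q$, whose $L^p$ norm is $\lesssim p\sqrt d$. Applying (F2) and then averaging over $\xi$,
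$$\mathbb E\|Z\|^2\lesssim\frac{d}{q\mu^4}\Big(\frac{\mu^2s(x)^2(k+1)}d+\mu^4d^2\Big).$$
The first term dominates when $\mu\le\nu d^{-3/2}$. $\square$

### B.3 Proof of Theorem 4.1

Say that an unbiased estimator has *price* $V$ if its number of queries times its second moment at $x$ is $\lesssim V\,(s(x)/\nu)^2$.

**Components.** The single-query estimator $D_1u_1/\mu$ of $\nabla S_\mu f(x)$ has second moment at most $C(ds(x)^2+\mu^2d^3)$. Its price is therefore $d\nu^2$ whenever $\mu\le\nu/d$, including $\mu=0$.

For the bound $dN\nu^2$, use the single component $h_0=S_\mu f$ with any $0\le\mu\le1/(100d)$, and take $V=d\nu^2$ and $H=\infty$ below. This also proves the upper bound in Theorem 4.3, and it suffices when $q<3d/4$.

For the other bound, assume $q\ge3d/4$. Put $\mu_j=2^{-j/2}\nu d^{-3/2}$, and let $J\ge0$ be the least index with $\mu_J\le1/(100\sqrt d)$. Then $J\lesssim1$. Define
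$$h_0=S_{\mu_0}f,\qquad h_j=S_{\mu_j}f-S_{\mu_{j-1}}f=S_{\mu_j}(f-S_{\mu_j}f)\quad(1\le j\le J).$$
In either construction, $\|\nabla\sum_jh_j-\nabla f\|\le1/100$.

For $j\ge1$, put $\mu=\mu_j$ and draw $w\sim\mathcal N(0,I)$. Then
$$-Y(x+\mu w)\,\frac w\mu\qquad\text{and}\qquad -Y(x+\mu w)\,\frac{\langle w,v\rangle w-v}{\mu^2}$$
are unbiased for $\nabla h_j(x)$ and $\nabla^2h_j(x)v$. We have $s(x+\mu w)\le s(x)+\mu\|w\|$ and $\mu\sqrt d\le\nu$. By Proposition 3.1, their prices are
$$V=t(k+1)\nu^2+d^4\mu^2/t\qquad\text{and}\qquad V/\mu^2.$$
Alternatively, Proposition 3.2 estimates $\nabla^2h_j(x)v$ at price $(k+1)\nu^2/\mu_j^2$, for every $j\ge0$.

We obtain the following gradient prices $V$ and Hessian-vector prices $H$. The last row uses $t=d^2\mu/\nu\in[1/\nu,1]$, and the two middle rows use $t=1$.

| Component | $V$ | $H$ | Bound on $\min\{V,\sqrt{VH}\}$ |
|---|---|---|---|
| $h_0$ | $d\nu^2$ | $(k+1)d^3$ | $\sqrt{k+1}\,d^2\nu$ |
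| $d^2\mu\ge\sqrt{k+1}\,\nu$ | $d^4\mu^2$ | $(k+1)\nu^2/\mu^2$ | $\sqrt{k+1}\,d^2\nu$ |
| smaller $\mu$, $k\ge1$ | $k\nu^2$ | $\infty$ | $k\nu^2$ |
| smaller $\mu$, $k=0$ | $d^2\mu\nu$ | $d^2\nu/\mu$ | $d^2\nu$ |

**Algorithm.** Start at $x_0=0$ and take $T=\lceil1000N\rceil$ steps of length $\eta=1/100$. Each step is opposite to the sum $g_i$ of the component gradient estimates, or in any direction if $g_i=0$. Output a uniformly random point among $x_0,\dots,x_{T-1}$.

Each component runs in epochs of length $m=\max\{1,\lceil\sqrt{V/H}\rceil\}$, which is at most $2\nu$ in every row. Let $B\lesssim1$ be a sufficiently large factor.

- At the start of an epoch, average gradient estimators using $BV$ queries.
- At each other step, add an estimate of $\int_0^1\nabla^2h_j(x_i+a(x_{i+1}-x_i))(x_{i+1}-x_i)\,da$. Use $BmH$ queries, with an independent uniform $a$ for each estimator.

Since $m\le T$, the amortized cost per component and step is
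$$\lesssim V/m+(m-1)H+d\lesssim\min\{V,\sqrt{VH}\}+d,$$
where $d$ accounts for rounding to whole blocks. This gives the claimed budget.

**Correctness.** Within an epoch, $s$ changes by at most a factor $2$, and the error of a component is a sum of martingale differences. If the epoch starts at $x$, the conditional mean squared error is $\lesssim(s(x)/\nu)^2/B$. A suitable $B$ therefore gives
$$\mathbb E\|g_i-\nabla f(x_i)\|\le0.03+0.02\,\mathbb E\|\nabla f(x_i)\|.$$
Smoothness gives
$$f(x_{i+1})\le f(x_i)-\eta\|\nabla f(x_i)\|+2\eta\|g_i-\nabla f(x_i)\|+\eta^2/2.$$
Summing, $0.96\,\mathbb E\|\nabla f(\hat x)\|\le0.1+0.06+0.005$. Markov's inequality completes the proof. $\square$

### B.4 The Information in One Block

**The instance.** Use the level-$n$ objective of Lemma A.2, with independent uniform keys and $2^n\le N$. Take $m=\lceil C\Lambda\rceil$ with $C$ large, and $m_0=d-2nm\ge d/2$. Set
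$$F(x,\xi)=f(x)+c_1\Big(\frac\nu{\sqrt d}\langle z,x\rangle+\lambda s_1B_1(y)+\lambda s_2B_2(y)\Big),$$
$$B_1(y)=\tfrac12\|y\|^2\,\psi\big(\|y\|/(50R)\big),\qquad B_2(y)=R^2\psi(\|y\|/R).$$
The noise variables $\xi=(z,s_1,s_2)$ are independent. The vector $z$ is standard Gaussian, and $s_1,s_2$ have a fixed symmetric density on $[-1,1]$ with finite Fisher information, such as a squared cosine. We use two noise amplitudes:
$$\lambda=0\qquad\text{and}\qquad\lambda=\lambda_*=\frac{\nu}{d\sqrt{k+1}}.$$

Every sample is $C(1+\lambda)$-smooth. Since $\|\nabla B_i\|\le CR$ and $\lambda R\le\nu$, the gradient variance is at most $(\nu/32)^2$ for a small absolute constant $c_1$.

Consider the rescaled function $32\varrho F(x/\varrho,\xi)$ with $\varrho=C(1+\lambda)$. It is admissible for some $n\ge1$ satisfying
$$2^n\ge cN/(1+\lambda).\tag{3}$$
The gradient of its mean has norm at least $2$ unless $x/\varrho$ hits the last key. Rescaling preserves the oracle model, so we work with $F$ itself.

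**Regular blocks.** Put $\gamma=(dN)^{-8}$. Call a block *regular* if all of the following hold:

- $U^\top U\succeq\gamma I$;
- every $\|u_i\|\le2\sqrt d$;
- if $\mu\sqrt d\ge10R$, every probe $x+\mu u_i$ has $y$-component of norm greater than $2R$.

By (F3) and Gaussian norm estimates, a block is irregular with probability at most $d^{3/2}\sqrt\gamma+2de^{-cd}$. For the third condition, we use that a Gaussian ball has the largest measure when it is centered.

**Lemma B.1.** *Fix the keys before the $j$th leaf key $\theta$. Answer a block of size $q'\le q$ using $f^{[j]}$ in place of $f$, and return zeros if the block is irregular. Averaged over $U$, the trace of the answer's Fisher information about $\theta$ is*
$$\lesssim\frac{q'd}{\nu^2}\times\begin{cases}1&\text{if }\mu=0,\\ d/(d-q')&\text{if }q'<d,\\ 1&\text{if }\lambda=\lambda_*.\end{cases}$$

*Proof.* Given $U$, the answer is a function of $\theta$ plus a linear image of $\xi$. Define the *cost* of a vector in $\mathbb R^{q'}$ as the least squared norm of a shift of $\xi$ that adds this vector to the answer. Cost is a squared norm. For a vector-valued function of $u$, we evaluate it at $u_1,\dots,u_{q'}$ and sum the costs of its coordinates.

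Fisher information does not increase under a map. The trace is therefore at most $C$ times the cost of the answer's derivative in $\theta$. Up to sign, this derivative is
$$\Gamma(u)=\frac{G(x+\mu u)-G(x)}\mu,\qquad G=\alpha y,\qquad \alpha=W\psi(\|y\|/R)\varphi'(\langle\theta,y\rangle).$$

The function $\alpha$ is supported in $\|y\|\le2R$, and $|\alpha|,\|\nabla\alpha\|\le C$. Its Hessian is the sum of a matrix of norm $O(R^{-2})$ and a bounded matrix of rank $O(nm)$. Since $R\le24\sqrt d$, we obtain
$$\|DG\|_F\lesssim\sqrt d,\qquad \|D^2G\|_F\lesssim\sqrt d,\qquad \Big\|\sum_l\partial_l^2G\Big\|\lesssim d/R.\tag{4}$$

By shifting $z$, a linear function $Au$ has expected cost at most
$$C\,\frac d{\nu^2}\cdot\frac{q'}d\,\|A\|_F^2.\tag{5}$$
With (4), this proves the case $\mu=0$. Assume from now on that $\mu>0$.

**The case $q'<d$.** Write $u=(u_y,u_w)$, where $u_w$ has dimension $2nm\lesssim1$. Factor $G$ as $W\varphi'(\langle\theta,y\rangle)$ times $\psi(\|y\|/R)y$. The second factor is $C$-Lipschitz and has norm at most $2R$. Thus
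$$\|\Gamma(u)\|\le C\big(\|u\|+R\|u_w\|+R|\langle\theta,u_y\rangle|\big),\qquad\text{so}\quad\|\Gamma\|_p\lesssim\sqrt{pd}.$$
On regular blocks, $(U^\top U)^{-1}\preceq2(U^\top U+\gamma I)^{-1}$. Also
$$\mathbb E\big(\gamma+\chi^2_{d-q'+1}\big)^{-1}\lesssim1/(d-q').\tag{6}$$
Shift only $z$, and apply Lemma A.1 with $\phi_i=u_i$, followed by (F2). The expected cost is $\lesssim(d/\nu^2)\,q'd/(d-q')$, as claimed.

**The case $\lambda=\lambda_*$.** The previous case covers $q'\le d/2$. For $q'>d/2$, it suffices to bound the expected cost by $\lesssim d^2/\nu^2$.

Suppose first that $\mu\sqrt d\ge10R$ or $\|y\|>30R$. On a regular block, $G$ and $B_2$ vanish at every probe. Since $\|G(x)\|\le CB_2(y)/R$, shifting $s_2$ produces $\Gamma$ at cost at most $C/(\lambda R)^2\le Cd^2/\nu^2$.

Otherwise $\mu\sqrt d<10R$ and $\|y\|\le30R$. On a regular block, $B_1=\|y\|^2/2$ at the base point and at all probes. By shifting $s_1$ and $z$, the function $\mu\|u_y\|^2/2$ has cost at most
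$$C\big(\lambda^{-2}+dR^2/\nu^2\big)\le C\lambda^{-2}.\tag{7}$$

Decompose
$$\Gamma(u)=Au+\tau\,\frac{\mu\|u_y\|^2}2+\rho(u),\qquad A=\mathbb E\,DG(x+\mu u),\quad \tau=\frac{2(S_\mu G-G)(x)}{\mu^2m_0}.$$
By (4) and the heat equation, $\|A\|_F\lesssim\sqrt d$ and $\|\tau\|\lesssim1/R$. By (5) and (7), the first two terms have expected cost $\lesssim d^2/\nu^2$.

Both $\rho$ and $D\rho$ have mean zero, and $\|D^2\rho\|_F\lesssim\mu\sqrt d$. Two applications of (F1) give $\|\rho\|_p\lesssim p\mu\sqrt d$.

Use the features $\phi(u)=(u,\omega(u))$, where $\omega(u)=\mu\|u_y\|^2/\sqrt{d(k+1)}$. By (7), the function $\langle\zeta,\phi(u)\rangle$ has cost at most $Cd\|\zeta\|^2/\nu^2$. Lemma A.1 bounds the expected cost of $\rho$ by
$$C\,\frac{d^2}{\nu^2}\,\mathbb E\frac{\|\rho(u_1)\|^2}{\gamma+\delta^2}.\tag{8}$$
It remains to show that this expectation is $\lesssim1$.

If $q'<d$, then $\delta$ is at least the distance from $u_1$ to the span of the other directions. By (6) and (F2), the expectation is $\lesssim\mu^2d/(d-q')\le CR^2/(k+1)\le C$.

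If $q'=d$, then $k=0$ and $\mu\sqrt d\le240$. Condition on $u_2,\dots,u_d$. Let $e$ be their unit normal, and let $h$ be the minimum-norm vector with $\langle h,u_i\rangle=\omega(u_i)$ for $i\ge2$. The orthogonal complement of their features has orthogonal basis $(e,0)$ and $(-h,1)$. Hence
$$\delta^2=X_1^2+X_2^2,\qquad X_1=\langle e,u_1\rangle,\quad X_2=\frac{\omega(u_1)-\langle h,u_1\rangle}{\sqrt{1+\|h\|^2}}.$$

Except with probability $e^{-cd}$, the mean of $u_2,\dots,u_d$ has norm at most $2$, and the mean of their $\omega$-values is at least $\mu\sqrt d/4$. Then $\|h\|\ge\mu\sqrt d/8$.

On the ball $\|u_1\|\le2\sqrt d$, we have $\|\nabla\omega\|\le4\mu\le\|h\|/2$. So on this ball $X_2$ is monotone along the direction $h$, which is orthogonal to $e$, with slope at least $c\mu\sqrt d$ in absolute value. Restricted to the ball, $(X_1,X_2)$ therefore has density at most $C/(\mu\sqrt d)$. It follows that
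$$\mathbb E\frac1{\gamma+\delta^2}\le1+\frac{C\log(1/\gamma)}{\mu\sqrt d}+\frac{Ce^{-cd}}\gamma\lesssim\frac1{\mu\sqrt d}.$$
By (F2), the expectation in (8) is $\lesssim\mu\sqrt d\le240$. $\square$

### B.5 Proof of Theorems 4.2 and 4.3

Suppose Lemma B.1 bounds the expected Fisher trace by $I_0$ per query. Put $K_1=d^2/(400I_0)$. We show that an algorithm with budget $K\le\min\{2^{n-1}K_1,\ dN^3\}$ succeeds with probability below $2/3$. The cap $dN^3$ is harmless, since it exceeds all the claimed bounds. We may assume that the algorithm respects its budget on every sequence of answers.

**Simulation.** Run the algorithm in stages $j=1,\dots,2^n$. In stage $j$, answer with $f^{[j]}$ until the base point or a probe of some block hits the $j$th leaf key. Answer that block with the gates of all later keys set to zero, and end the stage. Return zeros for irregular blocks.

By Lemma A.2(3), the answer that ends a stage does not involve the next leaf key. Thus each leaf key is uniform given the history at the start of its stage. Likewise, whenever points are generated in stage $j$, all keys after the $j$th leaf key are still uniform given the history.

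A fixed point hits a uniform key in $\mathbb R^l$ with probability at most $e^{-3l/8}$, by the spherical cap bound. There are at most $2K+1$ points, including the output. The probability that some block is irregular, or that some point hits a key after the current leaf key, is at most
$$K\big(d^{3/2}\sqrt\gamma+2de^{-cd}\big)+(2K+1)\cdot3\cdot2^ne^{-3m/8}\le1/10.$$
Outside this event, the simulated answers equal the true ones. By Lemma A.2(2), success then requires completing every stage.

**One stage.** Call a stage *cheap* if it is completed with at most $K_1$ queries. Condition on the history before stage $j$, on the earlier keys and on the algorithm's seed.

Consider the experiment that keeps answering with $f^{[j]}$, ignores hits, and stops before exceeding $K_1$ queries. Let $\mathcal T$ be its transcript. If the stage is cheap, some point of $\mathcal T$ hits $\theta$. The scores of successive answers are martingale differences, so $\mathcal T$ has Fisher trace at most $K_1I_0$.

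The uniform measure on the unit sphere of $\mathbb R^{m_0}$ satisfies (Bakry & Émery, 1985)
$$\operatorname{Ent}(g^2)\le\frac2{m_0-2}\,\mathbb E\|\nabla g\|^2.$$
As in Aras et al. (2019), apply this to the square root of the likelihood and integrate over transcripts. The mutual information satisfies
$$I(\theta;\mathcal T)\le\frac{K_1I_0}{2(m_0-2)}\le\frac d{200}.$$

If $\theta$ and $\mathcal T$ were independent, a hit would have probability at most $2Ke^{-3m_0/8}\le e^{-d/8}$. Data processing for relative entropy therefore gives
$$\mathbb P(\text{stage }j\text{ is cheap})\le\frac{d/200+\log2}{d/8}\le\frac1{10}.$$

**All stages.** Completing all stages within the budget requires at least half of them to be cheap. By Markov's inequality, this has probability at most $1/5$. The success probability, averaged over the keys, is thus at most $3/10$, and some fixed choice of keys defeats the algorithm. By (3), a successful algorithm needs
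$$K\gtrsim\min\Big\{\frac{Nd^2}{(1+\lambda)I_0},\ dN^3\Big\}.$$

We apply this bound three times.

- If only $\mu=0$ is allowed, take $\lambda=0$ and $I_0\approx d/\nu^2$. This gives $K_0^*(q)\gtrsim dN\nu^2$ and completes the proof of Theorem 4.3.
- If $k\ge1$, take $\lambda=0$ and $I_0\approx d^2/(k\nu^2)$. This gives $K^*(q)\gtrsim kN\nu^2$.
- For any $k\ge0$, take $\lambda=\lambda_*$ and $I_0\approx d/\nu^2$. This gives $K^*(q)\gtrsim N\min\{d\nu^2,\sqrt{k+1}\,d^2\nu\}$.

The larger of the last two bounds is at least half of $N\min\{d\nu^2,\ k\nu^2+\sqrt{k+1}\,d^2\nu\}$. This proves Theorem 4.2. $\square$
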